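# On the Critical Growth Rate of Step-Sizes in the Generalized Forward-Reflected-Backward Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soe, Vetrivel and Yao proved weak convergence of an adaptive generalized forward–reflected–backward (GFRB) method for monotone inclusions with a Lipschitz forward operator. Their rule multiplies the step-size by $1+\gamma_k$ whenever a secant test with tolerance $c_2$ is passed, and they assume $\sum\gamma_k<\infty$. We show how far this assumption can be relaxed. For every admissible choice of parameters there is a largest number $a^*$ such that $\limsup k\gamma_k<a^*$ guarantees weak convergence in all real Hilbert spaces. We prove that $a^*>0$ and $\frac12-Cc_2^2\le a^*\le\frac12-\kappa c_2^2$, where $C,\kappa>0$ depend only on the averaging and reflection parameters. Thus some choice of parameters tolerates step-size growth of order $k^a$ if and only if $a<\frac12$. The upper bound comes from an example in $\ell^2$ with unbounded iterates. If the step-sizes are capped, then $\gamma_k\to0$ suffices.

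## 1. Introduction

Given a real Hilbert space $\mathbb H$, we are concerned with finding $x\in\mathbb H$ such that
$$0\in(A+B)(x).\tag{1}$$
Throughout, $A$ is maximally monotone, $B:\mathbb H\to\mathbb H$ is monotone and $L$-Lipschitz, and a solution exists. The forward–backward method can fail on (1) when $B$ is not cocoercive. Tseng's method [15] repairs this with a second evaluation of $B$, while the forward–reflected–backward (FRB) method of Malitsky and Tam [9] needs only one. The FRB step-size bound $1/(2L)$ is known to be sharp [11]. The GFRB method, in the form studied in [14], adds an averaging parameter $\alpha$ and a second reflection term with weight $\delta$.

When $L$ is unknown, one can use a linesearch [9] or an explicit non-increasing rule [5]. To let the step-size recover from a small initial value, Liu and Yang [7] and Hoai [6] allow summable increases. Soe, Vetrivel and Yao [14] combined Hoai's rule with GFRB, obtaining Algorithm 1 below. They proved weak convergence when $\sum\gamma_k<\infty$.

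Summability makes the secant test fail only finitely often, which reduces the analysis to the usual energy estimate. It also limits the recovery, since no step-size can exceed $\lambda_0\prod_j(1+\gamma_j)$. The experiments in [14] use the barely summable sequence $0.1/k^{1.001}$, and the recent adaptive reflected gradient method of [12] also assumes summability.

Other iterations behave differently. Golden ratio algorithms allow geometric growth [8, 13], and Ou, Themelis and Latafat [10] adapt the reflection coefficient of FRB along with the step-size. These results concern variational inequalities. They do not cover Algorithm 1, in which a step-size that has just failed the test still multiplies the next reflection term. We know of no earlier convergence theorem or counterexample for Algorithm 1 with non-summable $(\gamma_k)$.

Fix the parameters $\alpha,\delta,c_1,c_2$ of Algorithm 1. Define the *critical exponent* $a^*$ as the supremum of the numbers $a\ge0$ with the following property: whenever $\limsup k\gamma_k<a$, the iterates converge weakly to a solution, for every instance of (1) and all initial data. The main contributions are as follows.

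- We prove that $a^*>0$ on the whole parameter range of [14], and that $a^*\ge\frac12-Cc_2^2$ with $C=C(\alpha,\delta)$. We also prove that $\gamma_k\to0$ suffices if the step-sizes are bounded (Theorem 3.5).
- For every choice of parameters, we construct an instance in $\ell^2$ showing that $a^*\le\frac12-\kappa c_2^2$ with $\kappa=\kappa(\alpha,\delta)>0$ (Theorem 4.3). Its forward operator is a multiple of a projection, so it is even the gradient of a convex function.

Together these give
$$\tfrac12-Cc_2^2\;\le\;a^*\;\le\;\tfrac12-\kappa c_2^2 .\tag{2}$$
For example, adaptive FRB ($\alpha=\delta=0$) always converges with $\gamma_k=0.49/(k+1)$ if $c_2$ is small enough. With $\gamma_k=0.5/(k+1)$ it can diverge, however $c_1$ and $c_2$ are chosen.

The proofs borrow several ideas. Lemma 3.1 is the energy estimate of [9, 14], applied to two trajectories. Lemma 3.2 extends the classical monotonicity of proximal point residuals [2]. Comparison with an unperturbed solution on shrinking windows is Campanato's method from elliptic regularity [3]. The counterexample uses slow rotations, which are the known worst case for the proximal point method [4].

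## 2. Preliminaries

We write $J_{\lambda A}=(I+\lambda A)^{-1}$ and $t_+=\max\{t,0\}$. A subset of $\mathbb H\times\mathbb H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ for any two of its elements $(x,u)$ and $(y,v)$. The following facts can be found in [1].

**Lemma 2.1.** *Every monotone set is contained in the graph of a maximally monotone operator. Such an operator has everywhere defined, nonexpansive resolvents, and its graph is sequentially closed in the weak–strong topology. In the setting of (1), $M:=A+B$ is maximally monotone.*

**Lemma 2.2 (Opial).** *Let $Z\subset\mathbb H$ be nonempty. Suppose that $\|x_k-z\|$ converges for each $z\in Z$ and that all weak sequential cluster points of $(x_k)$ lie in $Z$. Then $(x_k)$ converges weakly to a point of $Z$.*

## 3. GFRB with non-summable step-size growth

The admissible parameters are those of [14]:
$$0\le\alpha<1,\qquad\delta\in\mathbb R,\qquad0<c_1<c_2<c_*:=\frac{1-\alpha}{2+2|\delta|}.$$
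Put $d_k=x_k-x_{k-1}$, $e_k=\lambda_{k-1}(Bx_k-Bx_{k-1})$ and $r_k=\lambda_k/\lambda_{k-1}$.

**Algorithm 1.** Choose $x_{-1},x_0,x_1\in\mathbb H$, $\lambda_{-1},\lambda_0>0$ and $\gamma_k\ge0$. For $k\ge1$, set $\lambda_k=r_k\lambda_{k-1}$, where
$$r_k=\begin{cases}c_1\|d_k\|/\|e_k\|,&\text{if }\|e_k\|>c_2\|d_k\|,\\1+\gamma_{k-1},&\text{otherwise,}\end{cases}\tag{3}$$
and compute
$$x_{k+1}=J_{\lambda_kA}\big(x_k-\alpha d_k-\lambda_kBx_k-(1+\delta)e_k+\delta e_{k-1}\big).\tag{4}$$

We call $k$ a *cut* if the first case of (3) occurs. At a cut, $r_k<c_1/c_2$ and $\lambda_k\ge c_1/L$. Hence $\lambda_k\ge\min\{\lambda_0,c_1/L\}$ for all $k\ge0$. Moreover,
$$\prod_{\text{cuts }j\in[i,k]}r_j^{-1}\le\frac{\lambda_{i-1}}{\lambda_k}\prod_{j=i}^k(1+\gamma_{j-1}).\tag{5}$$

In this section, $C$ denotes positive constants that depend only on $\alpha$ and $\delta$. With $h_k=e_k-\delta e_{k-1}$, iteration (4) reads
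$$v_k:=\frac{h_k-h_{k-1}-d_k-\alpha d_{k-1}}{\lambda_{k-1}}\in Mx_k\qquad(k\ge2).\tag{6}$$
Thus $x_k=J_{\lambda_kA}(x_k+\lambda_kv_k-\lambda_kBx_k)$. Comparing this with (4) by nonexpansiveness gives, whenever $k\ge2$ and $r_k\le2$,
$$\|d_{k+1}\|^2\le C\sum_{j=k-2}^k\big(\|d_j\|^2+\|e_j\|^2\big).\tag{7}$$

A cut can increase the energy. We will show that $d_k$ is small compared with the energy dissipated before time $k$, so that the increase can be absorbed. For this we compare $(x_k)$ with solutions of (6) without the terms $h_k$.

For $m\ge1$, call $(\tilde x_k)_{k\ge m-1}$ a *proximal sequence* if its increments $u_k=\tilde x_k-\tilde x_{k-1}$ satisfy
$$0\in u_k+\alpha u_{k-1}+\lambda_{k-1}M\tilde x_k\qquad(k>m).$$
Here the $\lambda_k$ are the step-sizes produced by Algorithm 1. By Lemma 2.1, any $\tilde x_{m-1},\tilde x_m$ generate such a sequence.

**Lemma 3.1.** *For a proximal sequence, let $X_k=x_k-\tilde x_k$, $Y_k=d_k-u_k$ and $S_k=\|X_k\|^2+\alpha\|X_{k-1}\|^2-2\langle h_k,X_k\rangle$. Then, for $k,N>m$,*
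$$S_k+\tfrac{1-\alpha}2\|Y_k\|^2\le S_{k-1}+\tfrac2{1-\alpha}\|h_{k-1}\|^2,\tag{8}$$
$$\sum_{k=m+1}^N\|Y_k\|^2+\|X_N-h_N\|^2\le\tfrac2{1-\alpha}S_m+c_*^{-2}\sum_{k=m-1}^N\|e_k\|^2.\tag{9}$$

*Proof.* Monotonicity of $M$ gives $\langle Y_k+\alpha Y_{k-1}-h_k+h_{k-1},X_k\rangle\le0$. We also have
$$2\langle Y_k,X_k\rangle=\|X_k\|^2-\|X_{k-1}\|^2+\|Y_k\|^2,$$
$$2\langle Y_{k-1},X_k\rangle=\|X_{k-1}\|^2-\|X_{k-2}\|^2+\|Y_{k-1}+Y_k\|^2-\|Y_k\|^2.$$
Hence $S_k-S_{k-1}+(1-\alpha)\|Y_k\|^2+2\langle h_{k-1},Y_k\rangle\le0$, and Young's inequality yields (8). To obtain (9), sum (8) and use
$$S_N\ge\|X_N-h_N\|^2-\|h_N\|^2,\qquad\sum_{k=m}^N\|h_k\|^2\le(1+|\delta|)^2\sum_{k=m-1}^N\|e_k\|^2.\qquad\square$$

**Lemma 3.2.** *For a proximal sequence and $k>m$, let*
$$W_k=\max\{\|u_k\|^2,(1-\alpha)\|u_k\|^2+\alpha\|u_{k-1}\|^2\},\qquad\omega_k=(1+12\gamma_{k-1})W_k-\|u_{k+1}\|^2.$$
*If $\gamma_{k-1}\le1$, then*
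$$\omega_k\ge\tfrac{1-\alpha}4\|u_{k+1}-u_k\|^2,\qquad W_{k+1}\le(1+12\gamma_{k-1})W_k-(1-\alpha)\omega_k.\tag{10}$$

*Proof.* Let $z(r)=(r-\alpha)u_k+r\alpha u_{k-1}$. Monotonicity of $M$ at $\tilde x_k$ and $\tilde x_{k+1}$ gives $\|u_{k+1}\|^2\le\langle z(r_k),u_{k+1}\rangle$.

Consider the convex function $r\mapsto\|z(r)\|^2+\frac{1-\alpha}2\|z(r)-u_k\|^2$. At $r=0$ it is at most $\|u_k\|^2\le W_k$. At $r=1$ it is at most $W_k$, because $\|z(1)\|^2\le W_k-\alpha(1-\alpha)\|u_k-u_{k-1}\|^2$. Therefore $z=z(\min\{r_k,1\})$ satisfies
$$\|z\|^2+\tfrac{1-\alpha}2\|z-u_k\|^2\le W_k.$$
Moreover $\|z(r_k)-z\|\le2\gamma_{k-1}W_k^{1/2}$, so $\|u_{k+1}\|\le3W_k^{1/2}$. It follows that
$$\|u_{k+1}\|^2+\|u_{k+1}-z\|^2-\|z\|^2=2\langle u_{k+1}-z,u_{k+1}\rangle\le12\gamma_{k-1}W_k.$$
Adding the last two displays gives the first inequality in (10). The second follows from $\omega_k\ge0$, $\|u_k\|^2\le W_k$ and the definition of $W_{k+1}$. $\square$

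For a fixed index $N$, let $\psi(t)=t(1-t)_+$ and define
$$E(n)=\sum_{k=N-n+1}^N\|d_k\|^2,\qquad F(n)=\sum_{k=N-n+1}^N\|e_k\|^2,$$
$$G(n)=\frac1n\sum_{k=N-n+1}^N\psi\Big(\frac{N+1-k}n\Big)\|d_k\|^2.$$

**Lemma 3.3.** *Let $n\ge4$ be a power of two, let $N\ge2n$, and suppose that $\bar\gamma:=\sup_{j\ge N-2n}\gamma_j\le1/n$. Then*
$$E(n')^{1/2}\le c_*^{-1}F(2n)^{1/2}+C(n'/n)^{1/2}\big(E(2n)+F(2n)\big)^{1/2}\qquad(n'\le n),\tag{11}$$
$$E(n/4)\le CnG(n)+CF(2n),\tag{12}$$
$$G(n/2)\le G(n)+\frac Cn\Big(F(2n)+\big(n^{-1}+n\bar\gamma\big)E(2n)\Big).\tag{13}$$

*Proof.* Write $E=E(2n)$ and $F=F(2n)$. Take $m=N-2n+2$ and the proximal sequence that agrees with $(x_k)$ at $m-1$ and $m$. By (9),
$$\sum_{k=m}^N\|Y_k\|^2\le c_*^{-2}F,\qquad\max_{m\le k\le N}\|X_k\|^2\le CF.$$
By (10), $W_k\le e^{24}W_j\le e^{24}(\|u_j\|^2+\|u_{j-1}\|^2)$ for $m<j\le k\le N+1$. Averaging over $m<j\le N-n$ gives
$$\bar W:=\max_{N-n\le k\le N+1}W_k\le C(E+F)/n.\tag{14}$$
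Since $d_k=u_k+Y_k$, this proves (11). Averaging instead over $n/4\le N+1-j<3n/4$ gives $W_k\le CG(n)+CF/n$ for $N-n/4<k\le N$. This proves (12).

For (13), let
$$\phi(t)=2\psi(2t)-\psi(t),\qquad\Phi(t)=\int_0^t\phi=\int_t^{2t}\psi.$$
On $[0,1]$ the function $\phi$ is Lipschitz and vanishes at both endpoints. The function $\Phi$ is positive inside and vanishes exactly to second order at both endpoints. Hence $\phi^2\le C\Phi$.

Put $\phi_k=\phi(\frac{N+1-k}n)$ and $\Phi_k=n\Phi(\frac{N+1-k}n)$, so that $\Phi_{k-1}-\Phi_k=\phi_k+O(1/n)$. With sums over $N-n<k\le N$,
$$n\big(G(n/2)-G(n)\big)=\sum\phi_k\|u_k\|^2+2\sum\phi_k\langle u_k,Y_k\rangle+\sum\phi_k\|Y_k\|^2.$$
The last sum is at most $CF$.

By (10), $0\le W_k-\|u_k\|^2\le\omega_{k-1}$ and $\sum\omega_{k-1}\le C\bar W$. Set $\Omega=\sum\Phi_k\omega_k$. Summation by parts and (10) give
$$\sum\phi_k\|u_k\|^2\le\sum\Phi_k(W_{k+1}-W_k)+C\bar W\le-(1-\alpha)\Omega+C(1+n^2\bar\gamma)\bar W.$$
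For the middle sum we use $Y_k=X_k-X_{k-1}$, then (10), $\phi_k^2\le C\Phi_k/n$ and the Cauchy–Schwarz inequality:
$$\begin{aligned}\sum\phi_k\langle u_k,Y_k\rangle&=\sum\langle\phi_ku_k-\phi_{k+1}u_{k+1},X_k\rangle\\&\le CF^{1/2}\Big(\sum|\phi_k|\,\omega_k^{1/2}+\bar W^{1/2}\Big)\le CF^{1/2}\big(\Omega^{1/2}+\bar W^{1/2}\big).\end{aligned}$$
By Young's inequality, the three sums total at most $CF+C(1+n^2\bar\gamma)\bar W$. Now (13) follows from (14). $\square$

The next lemma bounds the effect of a whole group of cuts.

**Lemma 3.4.** *There are $\bar c\in[c_2,c_*)$, $s>0$ and $q\ge1$, depending only on $\alpha,\delta,c_1,c_2$ and satisfying $s/(2q)\ge\frac12-Cc_2^2$, with the following property. Let $P_k=\|e_k\|^2$ if $\|e_k\|>\bar c\|d_k\|$, and $P_k=0$ otherwise. Let $n\ge32$ be a power of two and $n<k_0\le k_1$. Suppose that $\gamma_j\le1/n$ for $j\ge k_0-n-1$ and that $P_j=0$ for $k_0-n\le j<k_0$. Then*
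$$\sum_{k=k_0}^{k_1}P_k\le n^{-s}\Big(\prod_{\text{cuts }k\in[k_0,k_1]}r_k^{-2q}\Big)\sum_{k=k_0-n}^{k_1-1}\|d_k\|^2.\tag{15}$$

*Proof.* Fix $N\in[k_0-1,k_1-1]$ and let $P=\sum_{N-n<k\le N}P_k$. Then $F(n')\le\bar c^2E(n')+P$ for $n'\le n$. We first prove
$$\|d_{N+1}\|^2\le C_1\big(n^{-s}E(n)+P\big).\tag{16}$$
By (7), it suffices to bound $E(4)$ in this form. Let $c_\circ\in(0,c_*/2)$ be a small constant depending only on $\alpha,\delta$, specified below.

*Case 1: $c_2\le c_\circ$.* Take $\bar c=2c_2$. Write $n=2^I$, $E_i=2^{-i}E(2^i)$, $G_i=G(2^i)$ and $\epsilon_i=\bar c^2+2^{-i}+2^{i-I}$. For $2\le i\le I-2$, inequalities (12) and (13) give
$$E_{i-1}\le C'G_{i+1}+C(\bar c^2E_{i+2}+2^{-i}P),\qquad G_{i-1}\le G_i+C(\epsilon_iE_{i+1}+2^{-i}P),$$
where $C'=C'(\alpha,\delta)\ge1$. Thus $U_i=\max_{i\le j\le I}\max\{G_j,E_j/C'\}$ satisfies
$$U_{i-1}\le(1+C_0\epsilon_i)U_i+C_02^{-i}P,\qquad U_{I-2}\le4E_I,$$
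with $C_0=C_0(\alpha,\delta)$. The sum of $2^{-i}+2^{i-I}$ over $2\le i\le I-2$ is at most $1$. Iterating therefore gives
$$E(4)\le C(1+C_0\bar c^2)^IE_I+CP\sum_{i\ge0}2^{-i}(1+C_0\bar c^2)^i.$$
We require $4C_0c_\circ^2\le\frac12$. Then (16) holds with $s=1-\log_2(1+4C_0c_2^2)$ and $C_1=C_1(\alpha,\delta)$. We also require $C_1c_\circ^2\le\frac34$, and take $q=1$.

*Case 2: $c_2>c_\circ$.* Take $\bar c=c_2$. Since $c_2<c_*$, inequality (11) gives a power of two $Q\ge2$ and $\vartheta\in(0,1)$ such that
$$E(n')^{1/2}\le\vartheta E(Qn')^{1/2}+CP^{1/2}$$
for powers of two $n'$ with $4\le n'\le n/Q$. Iterating from $n'=4$ proves (16) with $s=2\log(1/\vartheta)/\log Q$ and $C_1=C_1(\alpha,\delta,c_2)$. Choose $q$ with $(c_2/c_1)^{2q-2}\ge1+C_1$. Here the bound $s/(2q)\ge\frac12-Cc_2^2$ is trivial once $C\ge1/(2c_\circ^2)$.

To finish, let
$$\Pi_k=n^{-s}\sum_{j=k_0-n}^{k_1-1}\|d_j\|^2+\sum_{j=k_0}^kP_j.$$
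If $P_k>0$, then $k$ is a cut, $r_k<c_1/\bar c$ and $P_k=c_1^2r_k^{-2}\|d_k\|^2$. By (16) and the choice of $q$ in either case,
$$\Pi_k\le(1+C_1c_1^2r_k^{-2})\Pi_{k-1}\le r_k^{-2q}\Pi_{k-1}.$$
Otherwise $\Pi_k=\Pi_{k-1}$. Multiplying these inequalities gives (15). $\square$

**Theorem 3.5.** *Let $a_0=s/(2q)$ with $s,q$ from Lemma 3.4, so that $a_0>0$ and $a_0\ge\frac12-Cc_2^2$. Suppose that either*

1. *$\limsup k\gamma_k<a_0$, or*
2. *$\gamma_k\to0$ and $\sup\lambda_k<\infty$.*

*Then the sequence generated by Algorithm 1 converges weakly to a solution of (1).*

*Proof.* Let $D_N=\sum_{k=1}^N\|d_k\|^2$. We claim that for every $\epsilon>0$,
$$\sum_{k=1}^NP_k\le\epsilon D_N+O(1)\quad\text{as }N\to\infty\text{ through powers of two}.\tag{17}$$

Under the first hypothesis, choose $a$ with $\limsup k\gamma_k<a<a_0$. Let $K$ be a large power of two. By (5), the product of $r_k^{-1}$ over the cuts $k\le2K$ is $O(K^a)$. In particular there are $O(\log K)$ such cuts. Let $n$ be the largest power of two not exceeding $K/\log^2K$. Then some interval $[k_0-n,k_0)\subset[K/2,K)$ contains no cut. Lemma 3.4 with $k_1=2K$ gives
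$$\sum_{K<k\le2K}P_k\le O\big(K^{2qa-s}\log^{2s}K\big)D_{2K}.$$
The coefficients are summable over powers of two, which proves (17).

Under the second hypothesis, let $\Theta=2\sup\lambda_k/\inf\lambda_k$ and choose an integer $l$ with $(c_2/c_1)^l>\Theta$. Fix a power of two $n\ge32$. On every sufficiently late interval of length $l\cdot n$, the product in (5) is at most $\Theta$, so the interval contains fewer than $l$ cuts.

Split the indices with $P_k>0$ into maximal groups whose consecutive members are at most $n$ apart. Each late group has fewer than $l$ members and lies in one such interval. Apply (15) to each late group, truncating the last one at $N$. The ranges of summation on the right are disjoint, so $\sum_{k\le N}P_k\le n^{-s}\Theta^{2q}D_N+O(1)$. Since $n$ is arbitrary, (17) follows.

Now let $x$ solve (1). The constant sequence $\tilde x_k=x$ is a proximal sequence. By (9) and (17),
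$$D_N\le c_*^{-2}(\bar c^2+\epsilon)D_N+O(1)$$
along powers of two. Since $\bar c<c_*$, we get $\sum\|d_k\|^2<\infty$. By (17) again, $\sum\|e_k\|^2$ and $\sum\|h_k\|^2$ are finite.

It follows from (8) and $S_k\ge\|x_k-x-h_k\|^2-\|h_k\|^2$ that $(S_k)$ converges and $(x_k)$ is bounded. As $d_k,h_k\to0$, we have $S_k=(1+\alpha)\|x_k-x\|^2+o(1)$, so $\|x_k-x\|$ converges. The step-sizes are bounded below, so $v_k\to0$ in (6). Every weak sequential cluster point is therefore a solution by Lemma 2.1, and Lemma 2.2 completes the proof. $\square$

**Remark 3.6.** The theorem covers the non-summable choice $\gamma_k=1/((k+2)\log(k+2))$ for all admissible parameters. Whenever $\sum\gamma_k=\infty$, we have $\lambda_k\ge c_1/L$ eventually, however small $\lambda_0$ is. Capping the step-sizes at any $\lambda_{\max}\ge\lambda_0$ amounts to decreasing some of the $\gamma_k$. The capped method therefore converges whenever $\gamma_k\to0$.

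## 4. Divergence above the critical exponent

In this section we assume
$$\gamma_k\le\tfrac{1-\alpha}2\ \text{ for all }k,\qquad\Gamma:=\sup_kk\gamma_k<\infty.\tag{18}$$
In particular $r_k\le\frac32$.

The example repeats three steps. First the iterates rotate slowly for $N$ iterations while the step-size grows, with increments falling to about $N^{-1/2}$ times the amplitude. Next, the tolerance $c_2$ is used to speed them up by a small power of $N$ without causing a cut. Finally, a succession of cuts converts the accumulated step-size into a larger amplitude.

### 4.1. The building blocks

We specify $B$ and the trajectory first, and obtain $A$ afterwards. Let $\mathbb H\cong\ell^2$ be the Hilbert sum of planes with coordinates $(\xi^j,\eta^j)$, $j\ge-1$, and of countably many copies of $\mathbb C$, viewed as real spaces. Let $B$ vanish on the copies of $\mathbb C$ and act on each plane by
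$$(\xi,\eta)\mapsto\tfrac12(\xi-\eta)_+\,(1,-1).$$
Then $B$ is the projection onto a closed convex cone.

Set $x_k=0$ for $k\le-2$ and $\lambda_k=\lambda_0$ for $k\le0$. We define $x_{-1},x_0,\dots$ recursively, with $\lambda_k$ given by (3) for $k\ge1$. Put
$$w_k=x_{k-1}-\alpha d_{k-1}-\lambda_{k-1}Bx_{k-1}-(1+\delta)e_{k-1}+\delta e_{k-2},\qquad g_k=\frac{w_k-x_k}{\lambda_{k-1}}.\tag{19}$$
Let $\mathcal I=\{-2\}\cup\{2,3,\dots\}$. Our aim is
$$\langle g_k-g_i,x_k-x_i\rangle\ge0\qquad(i,k\in\mathcal I).\tag{20}$$
Given (20), let $A$ be a maximally monotone extension of $\{(x_k,g_k):k\in\mathcal I\}$. Then $0$ solves (1), since $x_{-2}=g_{-2}=0$. Also $x_k=J_{\lambda_{k-1}A}(w_k)$ for $k\ge2$, so $(x_k)$ is generated by Algorithm 1.

**The planes.** Positive *levels* $K_j$, $j\ge-1$, will be chosen later. Let $\xi^j_j=2K_j/\lambda_{j-1}$ and $\xi^j_k=0$ for $k\ne j$. We will have $\eta^j_k=0$ for $k\le j$ and $\eta^j_k\ge0$ for all $k$. Hence $\lambda_{k-1}Bx_k$ equals $K_k(1,-1)$ in plane $k$ and vanishes elsewhere. Consequently
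$$\|e_k\|\le2\max\{K_k,r_{k-1}K_{k-1}\}\le3\max\{K_k,K_{k-1}\}.\tag{21}$$
The last three terms of $w_{j+i}$ in (19) contribute $(-p_i,p_i)$ in plane $j$, where
$$p_1=(1+\delta+r_j)K_j,\qquad p_2=-\big(\delta+(1+\delta)r_j\big)K_j,\qquad p_3=\delta r_jK_j,\tag{22}$$
and all other $p_i$ vanish.

If $\delta>-1$, let $\ell=1$ and $\tau=\min\{1,1+\delta\}/3$. If $\delta\le-1$, let $\ell=2$ and $\tau=(1-\alpha)/6$. For $k\ge2$, define
$$\sigma_k=\frac{\tau^2K_{k-\ell}^2}{\lambda_{k-1}}\min\Big\{1,\frac{\lambda_{k+2}}{\lambda_{k-1}},\frac{\lambda_{k+3}}{\lambda_{k-1}}\Big\},\qquad b_k=\tfrac12\min\{\sigma_k,\sigma_{k+1},\sigma_{k+2}\},$$
and let $b_{-2}=0$. The next lemma shows that $b_k$ is a budget for violations of (20) in the other coordinates.

**Lemma 4.1.** *The coordinates $\eta^j_k$ can be defined from data with indices less than $k$ so that they have the properties above and the following hold.*

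1. *For $k\ge1$, $\|d_k\|\ge\tau K_{k-\ell}$. If $\ell=2$, then also $\|d_{k+1}\|\ge\tau K_{k-2}\min\{1,r_k\}$.*
2. *For distinct $i,k\in\mathcal I$, the $\eta$-coordinates contribute at least $b_i+b_k$ to (20).*

*Proof.* Fix $j$ and let $K=K_j$ and $k=j+\ell$. In this proof $\eta_i,w_i,g_i$ denote $\eta^j$-coordinates. Let $\eta_\circ=0$ if $\ell=1$, and $\eta_\circ=(p_1)_+$ if $\ell=2$. With $\beta=\tau K/\lambda_{k-1}$, define the convex function
$$\varphi(\eta)=\beta(\eta-\eta_\circ)_+\ \text{ on }[0,\eta_\circ+\tau K],\qquad\varphi=+\infty\ \text{ elsewhere}.$$
Set $\eta_i=J_{\lambda_{i-1}\partial\varphi}(w_i)$. Then $\eta_i=0$ for $i\le j$, and $\eta_{j+1}=\eta_\circ$ if $\ell=2$. These values do not depend on $\beta$, so the definition is not circular. Since $g_i\in\partial\varphi(\eta_i)$, this coordinate contributes a nonnegative amount to (20) for every pair.

We claim that $w_k\ge\eta_\circ+3\tau K$. For $\ell=1$ this follows from $w_k=p_1\ge(1+\delta)K$. For $\ell=2$ we have $p_2\ge K$ and $\alpha\eta_\circ\le\alpha r_jK\le\frac{1+\alpha}2K$, so $w_k-\eta_\circ=p_2-\alpha\eta_\circ\ge3\tau K$.

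Thus $\eta_k=\eta_\circ+\tau K$ and $g_k\ge2\beta$. Since $g_i\le\beta$ whenever $\eta_i<\eta_k$, we obtain
$$(g_k-g_i)(\eta_k-\eta_i)\ge\beta(\eta_k-\eta_i)\quad\text{for all }i.$$
For $i<k$, we have $\eta_k-\eta_i\ge\tau K$. If $i>k$ and $p_{i-j}\le0$, then $w_i\le\eta_k$, and hence
$$\eta_k-\eta_i\ge\tau K\min\{1,\lambda_{i-1}/\lambda_{k-1}\}.$$
This applies to $i=k+1$ when $\ell=2$, which completes part 1. It also applies to $i=k+3$ and $i=k+4$, and after that $\eta_i\le\max\{\eta_{i-1},\eta_{i-2}\}$.

The coordinate $\eta^{k-\ell}$ therefore contributes at least $\sigma_k$ whenever $i<k$ or $i\ge k+3$. So a pair $i<k$ in $\mathcal I$ receives at least $\sigma_k$, and it receives at least $\sigma_k+\sigma_i$ if $2\le i\le k-3$. Part 2 follows from the definition of $b_k$. $\square$

Rule (3) implies $r_k\ge\min\{1,c_1\|d_k\|/\|e_k\|\}$. With $\nu=c_1\tau/3$, Lemma 4.1 and (21) give
$$r_k\ge\min\Big\{1,\frac{\nu K_{k-\ell}}{\max\{K_k,\ \min\{1,r_{k-1}\}K_{k-1}\}}\Big\}\qquad(k\ge1).\tag{23}$$

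**The rotations.** Let $\zeta=(1-\alpha)/10$. A *rotor* with start $k_0\ge2$, scale $n\ge4$ (a power of two) and amplitude $R$ occupies a previously unused copy of $\mathbb C$. Its coordinate is $y_k=0$ for $k<k_0$, and afterwards
$$(1+\mathrm i\mu\lambda_{k-1})y_k=(1-\alpha)y_{k-1}+\alpha y_{k-2}+f_k,\tag{24}$$
where
$$\mu=\frac{\zeta}{\Lambda\sqrt n},\qquad\Lambda=\lambda_{k_0-1}\prod_{j=k_0}^{k_0+4n-1}(1+\gamma_{j-1}).$$
The impulses $f_k$ vanish outside $[k_0,k_0+n)$ and have prescribed moduli with sum $R$. The argument of $f_k$ is that of $y_{k-1}+\alpha y_{k-2}$, and is arbitrary if this number is zero.

By induction, $|y_k|\le R$ for all $k$. The rotor coordinate of $g_k$ is $\mathrm i\mu y_k-f_k/\lambda_{k-1}$. Its contribution to (20) is therefore at least
$$-2R|f_i|/\lambda_{i-1}-2R|f_k|/\lambda_{k-1}.$$
We call $2R|f_k|/\lambda_{k-1}$ the *charge* of the rotor at $k$. These observations also hold for (24) with $\mu=0$.

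**Lemma 4.2.** *There is $C_2=C_2(\alpha,\Gamma)$ with the following property. If $k_0+2n\le k\le k_0+4n$ and there is no cut in $[k_0+n,k)$, then*
$$|y_k-y_{k-1}|\ge\frac{\zeta\lambda_{k-1}}{8\Lambda}\frac R{\sqrt n}-C_2\frac Rn.\tag{25}$$
*If $\alpha=0$, this holds without the last term for every $k\le k_0+4n$ after the last impulse.*

*Proof.* All indices below are at most $k_0+4n$, so $\theta_k:=\mu\lambda_{k-1}\le\theta:=\zeta/\sqrt n$. Let $u_k=y_k-y_{k-1}$ and $z_k=y_k+\alpha y_{k-1}$. Then
$$u_k+\alpha u_{k-1}=z_k-z_{k-1}=f_k-\mathrm i\theta_ky_k,\qquad(1+\alpha)y_k=z_k+\alpha u_k.\tag{26}$$
Hence $(1-\alpha)\sum|u_k|\le R(1+5n\theta)$. Eliminating $y_k$ in (26) gives
$$\Big(1+\frac{\mathrm i\theta_k}{1+\alpha}\Big)z_k=z_{k-1}+f_k-\frac{\mathrm i\alpha\theta_k}{1+\alpha}u_k.$$
By the choice of the argument of $f_k$ and the bound $|z_k|\le2R$,
$$|z_k|\ge|z_{k-1}|+|f_k|-\theta|u_k|-\theta^2R.$$
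Summing shows that, from the last impulse on,
$$|z_k|\ge R\Big(1-\frac{\zeta+5\zeta^2}{1-\alpha}-5\zeta^2\Big)\ge\frac R2.$$
For $\alpha=0$ we have $|u_k|=\theta_k|z_k|$ after the last impulse, which proves the last assertion.

In general, (26) gives $|u_j|\le\alpha|u_{j-1}|+\theta R$ for $j\ge k_0+n$. So $|u_j|=O(R/\sqrt n)$ for $j\ge k_0+3n/2$. For such $j\le k$, the difference $\Delta_j=u_j-u_{j-1}$ satisfies
$$\Delta_j=-\alpha\Delta_{j-1}-\mathrm i\theta_{j-1}u_j-\mathrm i(\theta_j-\theta_{j-1})y_j.$$
There is no cut at $j-1$, so $|\theta_j-\theta_{j-1}|\le\Gamma\theta/n$. Thus $|\Delta_j|\le\alpha|\Delta_{j-1}|+O(R/n)$, and hence $|\Delta_k|=O(R/n)$. Finally, (26) gives $(1+\alpha)u_k=\alpha\Delta_k-\mathrm i\theta_ky_k$. Therefore $|u_k|\ge\theta_k|z_k|/4-O(R/n)$, which proves (25). $\square$

### 4.2. The counterexample

**Theorem 4.3.** *For every $\alpha\in[0,1)$ and $\delta\in\mathbb R$ there is $\kappa>0$ with the following property. Let $0<c_1<c_2<c_*$ and $\lambda_{-1}=\lambda_0>0$. Suppose that $(\gamma_k)$ satisfies (18) and*
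$$\liminf k\gamma_k>\tfrac12-\kappa c_2^2.$$
*Then there are an instance of (1) in $\ell^2$ and initial points for which the iterates of Algorithm 1 are unbounded. In this instance, $B$ is a positive multiple of the projection onto a closed convex cone.*

*Proof.* Replacing $(A,B,\lambda_k)$ by $(tA,tB,\lambda_k/t)$ leaves the iterates unchanged. It therefore suffices to use the operator $B$ above with one sufficiently large $\lambda_0$.

Let $\chi=(\zeta\tau/400)^2$, $\kappa=\chi/4$ and $\rho=\frac14\log_2(1+\chi c_2^2)$. Then $\kappa c_2^2\le\rho\le\frac14$. Choose $\epsilon\in(0,\frac12)$ and $a$ such that
$$(1+\epsilon)\big(\tfrac12+\epsilon-\rho\big)<a<\liminf k\gamma_k.\tag{27}$$

The trajectory consists of phases. A phase begins at an index $k_0$ with $K_{k_0-2}=\dots=K_{k_0+1}=\bar K$. For the first phase, take $k_0=2$ and $K_{-1}=\dots=K_3=1$. Each phase has a length parameter $N=4^J$, chosen large in terms of $k_0$.

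We use a large power of two $n_\circ$, small constants $\kappa_1,\kappa_2,\kappa_3\in(0,1)$, and then a large constant $T$. None of them depends on the phase, on $N$ or on $\lambda_0$.

*Step 1: slow rotation.* For every power of two $n\in[n_\circ,N]$, start a rotor at $k_0$ with scale $n$ and a single impulse, at $k_0$, of modulus $R=\kappa_1\bar Kn^{-\epsilon}$. If $\alpha>0$, add one more coordinate obeying (24) with $\mu=0$ and a single impulse $\kappa_1\bar K$ at $k_0$.

We will have $K_{k_0+2}\le\bar K$, so (23) gives $r_k\ge\nu$ for $k_0\le k\le k_0+2$. Let $k=k_0+t$ with $1\le t\le4N$, and suppose that there is no cut in $[k_0+3,k)$. We claim that the increment of these coordinates at time $k$ has norm at least
$$V(t):=\kappa_2\bar Kt^{-1/2-\epsilon}.$$
If $t\ge2n_\circ$, take the rotor with $2n\le t\le4n$. For it, $\lambda_{k-1}/\Lambda\ge(2\nu/3)^3e^{-\Gamma}$, and (25) proves the claim when $n_\circ$ is large. If $t<2n_\circ$ and $\alpha>0$, the additional coordinate has an increment of modulus $\alpha^t\kappa_1\bar K$. If $t<2n_\circ$ and $\alpha=0$, apply the last assertion of Lemma 4.2 with $n=n_\circ$.

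Set $K_{k_0+t}=c_2V(t+1)/3$ for $2\le t<N$. By (21) and induction, there is no cut in $[k_0+3,k_0+N)$. It follows that
$$b_{k_0}\ge\tfrac29\tau^2\nu^3\bar K^2/\lambda_{k_0-1}.$$
The series $\sum n^{-2\epsilon}$ over powers of two converges. So the total charge at $k_0$ is at most $b_{k_0}/2$ when $\kappa_1$ is small.

*Step 2: acceleration without cuts.* Let $k_1=k_0+N+2^J$ and $n_i=2^{J-2-i}$, and define $I$ by $n_{I-1}=n_\circ$. Split $[k_0+N,k_1]$ into stages. Stage $i$ is $[k_1-4n_i,k_1-2n_i)$ for $0\le i<I$, and stage $I$ is $[k_1-2n_\circ,k_1]$. Put
$$V_i=(1+\chi c_2^2)^{i/2}V(2N),\qquad K_k=c_2V_i/3\quad\text{in stage }i.$$
At the beginning of stage $i<I$, start a rotor with scale $n_i$, amplitude $R=\sqrt{n_i}\,\tau c_2V_i/20$, and $n_i$ impulses of equal modulus.

We show by induction on $k$ that there is still no cut. For large $J$ and in the absence of cuts, these rotors have $\lambda_{k-1}/\Lambda\ge\frac34$. By (25), for large $n_\circ$, the rotor of stage $i$ has increments of modulus at least
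$$\frac{\zeta R}{20\sqrt{n_i}}=\sqrt\chi\,c_2V_i$$
in all later stages. The rotors are mutually orthogonal. Hence, in stage $i$,
$$\|d_k\|^2\ge V(2N)^2+\sum_{j<i}\chi c_2^2V_j^2=V_i^2.$$
By (21), $k$ is not a cut. At the first index $k=k_0+N$ we use $\|d_k\|\ge V(N)$ instead.

At an impulse of stage $i$, there is no cut in $[k,k+5]$, and $K_{k-2},\dots,K_{k+1}$ are at least $c_2V_i/(3\sqrt2)$. Thus
$$b_k\ge\frac{\tau^2c_2^2V_i^2}{81\lambda_{k-1}}.$$
The charge is $\tau^2c_2^2V_i^2/(200\lambda_{k-1})\le b_k/2$. Since $I=J-1-\log_2n_\circ$, the final level satisfies
$$\kappa_3\bar KN^{-1/2-\epsilon+\rho}\le K_{k_1}\le\bar K.\tag{28}$$

*Step 3: amplification by cuts.* We continue in rounds of four indices $j,\dots,j+3$. If $K_{j-2}=K_{j-1}=K$, the levels in the round are
$$(TK,TK,TK,TK)\ \text{ if }\ell=1,\qquad(TK,K,TK,TK)\ \text{ if }\ell=2.$$
For $\ell=1$, (23) gives $r_j\ge\nu/T$ and $r_{j+1},r_{j+2},r_{j+3}\ge\nu$. For $\ell=2$, it gives
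$$r_j\ge\nu/T,\qquad r_{j+1}\ge\nu\min\{1,(r_jT)^{-1}\},\qquad r_{j+2}\ge\nu.$$
In that case Lemma 4.1(1) also yields $\|d_{j+3}\|\ge\tau\nu TK$, so $r_{j+3}\ge\nu^2$ by (21). In both cases, every step-size in the round is at least $\nu^5\lambda_{j-1}/T$. We fix
$$T\ge\max\{\nu^{-5/\epsilon},\,9/(c_2\kappa_2)\}.$$

Use $m$ rounds, where $m$ is least with $T^mK_{k_1}\ge2\bar K$. By (28), they reduce the step-size by a factor of at most
$$T^{(1+\epsilon)m}\le(2T/\kappa_3)^{1+\epsilon}N^{(1+\epsilon)(1/2+\epsilon-\rho)}.$$
There is no cut in $[k_0+3,k_1]$, so $\lambda_{k_1}\ge N^a\lambda_{k_0-1}$ for large $N$. By (27), we can choose $N$, independently of $\lambda_0$, so that all step-sizes in Step 3 are at least $\lambda_{k_0-1}$. The next phase begins at $k_1+4m+1$ with level $T^mK_{k_1}\ge2\bar K$.

*Step 4: monotonicity.* Since $\lambda_1\ge\nu\lambda_0$, the construction gives $\lambda_k\ge\nu^4\lambda_0$ for all $k$. Consecutive levels have ratios in $[1/T,T]$, so $\nu/T^2\le r_k\le\frac32$ by (23). Hence
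$$b_k\ge\kappa_4K_k^2/\lambda_{k-1}\qquad(k\ge2),$$
with $\kappa_4>0$ independent of $k$ and $\lambda_0$.

It remains to account for the $\xi$-coordinates. Assume $\nu^4\lambda_0\ge1$. By (19) and (22), the $\xi^k$-coordinate of $g_i$ vanishes unless $k\le i\le k+3$, and it is $O(K_k/\lambda_{k-1})$ uniformly in $k$ and $\lambda_0$. The coordinate $\xi^k$ affects only those pairs in (20) that contain $k$. Its contribution to them is at least $-C_3K_k^2/\lambda_{k-1}^2$, with $C_3$ independent of $k$ and $\lambda_0$. For large $\lambda_0$, this is at least $-b_k/2$.

The rotors charge at most $b_k/2$ at every $k$. Lemma 4.1(2) therefore gives (20), and hence the operator $A$. Finally, the initial level at least doubles from each phase to the next, and $\|d_k\|\ge\tau K_{k-\ell}$. So $(x_k)$ is unbounded. $\square$

Unbounded sequences do not converge weakly. Applying Theorem 4.3 to $\gamma_k=\min\{a/(k+1),(1-\alpha)/2\}$, for each $a>\frac12-\kappa c_2^2$, gives the upper bound in (2). Theorem 3.5 gives the lower bound and $a^*>0$.

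## 5. Conclusion

The summability hypothesis in [14] can be replaced by $\limsup k\gamma_k<a^*$, and no larger constant works in all Hilbert spaces. The critical exponent is positive, and for fixed $\alpha,\delta$ it falls short of $\frac12$ by an amount of exact order $c_2^2$. With a cap on the step-sizes, $\gamma_k\to0$ suffices.

We have not determined the exact value of $a^*$ or optimized the constants in (2). In particular, we do not decide whether $\gamma_k=0.1/k$ is safe for the parameters used in the experiments of [14]. The counterexample uses infinitely many dimensions and a general maximally monotone $A$. The threshold may be larger in finite dimensions or when $A$ is a subdifferential.
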